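# The Price of Purity in Finite-Choice Logic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

A forward-chaining logic program only adds facts, and its running time can be predicted by counting prefix firings. That count tells us how fast a given program is, but not whether a fast program exists. Rule languages designed to match imperative algorithms have usually added deletion.

We determine what finite-choice logic programming loses by doing without it. Every word-RAM algorithm that takes time $T$ on an unordered input of $n$ facts becomes a finite-choice program with $O(n\log n+T\log\log T)$ expected prefix firings. For any fixed $\varepsilon>0$, the program can be chosen so that a random deduce-then-choose scheduler solves it without backtracking with probability at least $1-\varepsilon$. Each of these three losses is necessary for the task that causes it. Serving $N$ memory requests on-line, without backtracking, costs $\Theta(\log\log N)$ amortized firings per request, against $\Theta(\log N/\log\log N)$ in negation-free datalog with function symbols and word arithmetic. Arranging $n$ uninterpreted constants in a list costs $\Theta(n\log n)$. Finally, a program whose runs always succeed needs $\Omega(n^2)$ facts merely to report that a graph on $n$ uninterpreted nodes is connected.

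## 1 Introduction

Algorithms written as inference rules can be both short and easy to analyze. McAllester [2002] showed that a datalog program can be run in time proportional to its *prefix firings*, the ways of satisfying initial segments of its rule bodies. Martens, Simmons, and Arntzenius [2025] apply this measure to *finite-choice logic programming*, in which an attribute takes one of several mutually exclusive values. One of their examples labels the components of a graph with a symmetric edge relation:

```
representative(x) is? x    ← node(x)
representative(y) is {z}   ← edge(x,y), representative(x) is z
```

The first rule is *open*: it offers a value. The second is *closed*: it demands one. If all deductions are made before each choice, this program never backtracks and has linearly many prefix firings. We ask how much of algorithm design can be treated this way.

Two small variations show the obstacles. First, suppose that a map generator paints regions one request at a time, and sometimes paints over its earlier work. The rule

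```
terrain(r) is? c           ← paint(r,c)
```

remembers the *first* color of each region, but assignment must remember the *last*. Since no fact can be withdrawn, the program has to find the current version among the obsolete ones. Storing the map as a balanced tree does this at logarithmic cost per request.

Second, suppose that we want the component program to report that the graph is connected. It must then know that no node has been overlooked. A node whose choice the scheduler has postponed gives no sign of being overlooked, so an early report can lead to a dead end.

### 1.1 Deletion and Its Alternatives

The established remedy for the first problem is a stronger language. Ganzinger and McAllester [2002] add deletion and priorities, and Simmons and Pfenning [2008] add linear resources. Constraint Handling Rules, which can also remove facts, simulate a RAM with constant overhead [Sneyers et al. 2009]. In each case the database no longer simply grows.

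Finite-choice logic programming keeps a growing database and a least-fixed-point semantics. Choice is known to increase expressive power at the granularity of polynomial time [Giannotti et al. 2001], but a cost semantics calls for a finer answer. For deletion-free rules, we know of no general simulation better than the folklore logarithmic one, and of no lower bound on such simulations in terms of prefix firings.

### 1.2 A Nearly Complete Cost Semantics

Our main upper bound, Theorem 5.3, turns any RAM algorithm with running time $T$ on $n$ unordered facts into a program of expected cost
$$O(n\log n+T\log\log T).$$
The random scheduler avoids backtracking with probability at least $1-\varepsilon$. It follows that programs of quasi-linear cost capture zero-error randomized quasi-linear time (Corollary 5.4). We also find the exact price of each ingredient.

| Task | Programs | Cost | Results |
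|---|---|---|---|
| One of $N$ on-line memory requests, amortized | finite-choice, no backtracking | $\Theta(\log\log N)$ | 3.3, 4.3 |
| The same task | datalog with word arithmetic | $\Theta(\log N/\log\log N)$ | 3.5, 4.5 |
| Listing $n$ uninterpreted constants | finite-choice | $\Theta(n\log n)$ | 5.1, 5.2 |
| Reporting connectivity of a sparse graph on $n$ uninterpreted nodes | finite-choice, every run succeeds | $\Theta(n^2)$ | 6.2, 6.3 |

Open rules therefore reduce the overhead of assignment almost exponentially, even in programs with exactly one solution. On the other hand, ruling out dead ends altogether can cost an almost linear factor more than making them unlikely.

The memory lower bounds concern requests that must be answered as they arrive. They do not exclude a faster simulation that sees its whole input in advance.

## 2 Defining the Cost of a Program

All programs are fixed, and asymptotic constants may depend on them. Logarithms are binary, and within asymptotic bounds are taken to be at least 1.

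### 2.1 Solutions and Runs

**Definition 2.1 (Programs).** A *fact* `a is v` gives a ground value $v$ to an *attribute* $a$, which is a predicate applied to ground terms. A *database* is a finite set of facts with at most one value per attribute. Rules are *open*, `a is? v ← F`, or *closed*, `a is {v₁,…,vₖ} ← F`. Here $F$ is a list of premises containing all variables of the head. Terms may contain function symbols.

A *value-free* predicate is one that only takes the value `unit`, through closed rules; we omit that value. A *datalog program* has only value-free predicates. An *input* is a finite set of value-free facts whose predicates occur in no head.

A *firing* in $D$ is a ground instance of a rule whose premises hold in $D$. It *offers* the facts named by its head.

**Definition 2.2 (Solutions).** A database $D$ containing the input is *supported* if its other facts can be ordered so that each is offered by a firing over the input and the earlier facts. It is *saturated* if the attribute of every firing in $D$ has a value in $D$, and that value belongs to the head whenever the firing is closed. A *solution* is a supported, saturated database.

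This restates Definition 2.11 of Martens et al. The next definition describes their algorithm (their Sections 6.2 and 7) up to the first point at which it would backtrack.

**Definition 2.3 (Runs).** If an attribute has closed firings in $D$, its *options* are the values common to all their heads. Otherwise its options are the values offered by its open firings.

- There is a *conflict* if an attribute with a closed firing has no option, or has a value that is not an option.
- An attribute is *pending* if it has a firing but no value.
- A pending attribute is *forced* if it has a closed firing and exactly one option.

A *run* starts from the input and repeatedly gives a pending attribute one of its options, always selecting a forced attribute if there is one. It stops at a conflict or when nothing is pending. The *random scheduler* selects uniformly among the eligible attributes, and then uniformly among the options.

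A run that stops without conflict ends in a solution.

### 2.2 Words, Atoms, and Prefix Firings

Fix a word length $w$ and let $N=2^w$. The constants $0,\dots,N-1$ are *words*. A rule may have *built-in* premises $f(x_1,\dots,x_r)=y$, where $f$ is a function on words and the $x_i$ are bound by earlier premises. Such a premise holds only of words. Our upper bounds use at most the ordinary word-RAM instructions, and our lower bounds allow arbitrary functions for each $w$.

An *atom* is an uninterpreted constant: one that is not a word and does not occur in the program.

**Definition 2.4 (Cost).** A *prefix firing* in $D$ is a ground instance of an initial segment of a rule's premises that holds in $D$. The *cost* of $D$ is its number of facts plus its number of prefix firings. The cost of a run is that of its last database.

### 2.3 Memory

**Definition 2.5 (Sessions and overhead).** A *request* is `get(a)` or `set(a,v)`, for words $a$ and $v$. Its *answer* is the content of address $a$ just before the request. All contents are initially 0.

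A *session* for requests $q_1,\dots,q_n$, with $n<N$, begins with a run on the empty input. In *round* $t$, the fact `req(t−1,t,qₜ)` is added and the run continues until it stops.

A program *implements memory* if, for all sufficiently large $w$ and in every session, the initial run and all rounds stop without conflict, and after round $t$ the `ans` facts are exactly the facts `ans(i,vᵢ)` for $i\le t$, where $v_i$ answers $q_i$. Its *overhead* $\kappa$ is the maximum, over request sequences, of the expected cost of the session under the random scheduler, divided by $N$.

A lower bound on $\kappa$ thus allows for amortization, randomness, and $O(N)$ preprocessing.

## 3 Simulating Assignment

### 3.1 Open Rules as Claims

A *term machine* has a ground term as its state. It has finitely many transitions $L\to R$ with non-overlapping left sides, each of which may evaluate one built-in. A first-order functional program with constructors and pattern matching runs on such a machine with constant overhead, by keeping its continuation in the state.

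We add two kinds of state with special behavior, and one that produces output. In each, $c$ is a continuation.

- `claim(k,v,c)` tries to bind the key $k$ to $v$. The first claim on $k$ *wins* and returns `new`. Later claims *lose* and return `old(u)`, where $u$ is the winner's value.
- `await(t,c)` returns the request following number $t$, and blocks if there is none.
- `emit(t,v,c)` outputs an answer and continues by an ordinary transition.

A key cannot be tested without being claimed. Learning that it was unused also uses it up.

**Lemma 3.1.** *Every term machine translates into a program with only open and value-free rules, with the following property. If the machine halts or blocks after $T$ steps on input $I$, then the program has exactly one solution, every run reaches it, and its cost is $O(T+|I|+1)$.*

*Proof.* We use a unary clock $\tau$, with one copy of the second rule for each transition. A transition's built-in, if any, becomes a further premise.

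```
st(z, init)                ←
st(s(τ), R)                ← st(τ, L)
cell(k) is? by(τ,v)        ← st(τ, claim(k,v,c))
res(τ) is? new             ← cell(k) is by(τ,v)
res(τ) is? old(u)          ← st(τ, claim(k,v,c)), cell(k) is by(τ',u),
                             res(τ') is new
st(s(τ), ret(r,c))         ← st(τ, claim(k,v,c)), res(τ) is r
st(s(τ), ret(⟨t',q⟩,c))    ← st(τ, await(t,c)), req(t,t',q)
ans(t,v)                   ← st(τ, emit(t,v,c))
```

Let $D^*$ contain the input and record the machine's states, winning claims, claim results, and answers. We show by induction along its ordering that every supported database is contained in $D^*$.

Only two kinds of offer over $D^*$ lie outside $D^*$. One is the offer of `old(u)` to a winning claim. It has that claim's own fact `res(τ) is new` as a premise, so it cannot be accepted. The other is a losing claim's offer for `cell(k)`. Its premise is preceded by all earlier states, hence by the results of all earlier claims, and hence by the winner's value for `cell(k)`. It cannot be accepted either.

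Conversely, a supported, saturated database contains all of $D^*$, by induction on $\tau$. Conflicts are impossible, so every run ends in $D^*$. In each rule, the fact matching the first premise determines the remaining premises. There are therefore $O(1)$ prefix firings per fact. ∎

### 3.2 Finding the Last Entry by Claiming the First

We adapt the recursion of van Emde Boas [1975]. That structure keeps a mutable maximum in each cluster. We instead compute a cluster's last entry once, when the cluster can receive no more entries.

A *position* of height 0 is a bit. A position of height $h+1$ is a pair of positions of height $h$, ordered lexicographically. There are $2^{2^h}$ positions of height $h$.

A *log* of height $h$ is named by a term $S$ and represents a sequence of payloads at increasing positions. The operation `push` appends a payload and returns the preceding one, if any. The operation `close` returns the last payload, if any. A log is used *legally* if positions strictly increase and no operation follows a `close`.

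```
push(S, 0, x, v) =
  case claim(first(S), v) of
    new    → none
    old(f) → claim(second(S), v); some(f)

close(S, 0) =
  case claim(first(S), unit) of
    new    → none
    old(f) → case claim(second(S), unit) of
               new    → some(f)
               old(g) → some(g)

push(S, h+1, ⟨x,y⟩, v) =
  case claim(first(S), v) of
    new    → none
    old(f) → case push(part(S,x), h, y, v) of
               some(u) → some(u)
               none    → finish(S, h, f, push(index(S), h, x, x))

close(S, h+1) =
  case claim(first(S), unit) of
    new    → none
    old(f) → finish(S, h, f, close(index(S), h))

finish(S, h, f, none)    = some(f)
finish(S, h, f, some(x)) = close(part(S,x), h)
```

For example, push $p,q,r$ at positions $\langle0,0\rangle,\langle0,1\rangle,\langle1,0\rangle$. The first push wins `first(S)`. The second finds both `part(S,0)` and the index empty, and returns $p$. The third finds `part(S,1)` empty, obtains 0 from the index, and closes `part(S,0)` to return $q$.

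**Lemma 3.2.** *Legally used logs return the specified results. On any collection of separate logs of height at most $h$, a total of $n$ pushes and $n'$ closes takes $O((h+1)n+n')$ machine steps.*

*Proof.* Correctness is by induction on height. A log of height 0 has at most two entries, which are stored directly.

At height $h+1$, the first payload is stored in `first(S)`. A later entry at $\langle x,y\rangle$ is stored in `part(S,x)`. The log `index(S)` lists, in increasing order, the $x$ whose parts are nonempty.

So the predecessor of a new entry is in its own part if that part is nonempty. Otherwise it is the last entry of the latest nonempty part, or the first payload if there is no such part. This is what `push` computes, and the argument for `close` is the same.

The smaller logs are used legally. A part is closed only when the next nonempty part begins or when $S$ is closed. After either event, it receives no entry and is never again returned by the index. The index is closed only with $S$.

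For the cost, a push to an empty log takes constant time. Any other push makes at most one recursive push to a nonempty log, because the index is used only if the part was empty. Each external push therefore causes $O(h+1)$ calls of `push`, and $O((h+1)n)$ logs become nonempty in all.

Each nonempty log is closed at most once, with constant work apart from its recursive calls. Closing an empty log takes constant time, which we charge to the caller. ∎

**Theorem 3.3.** *There is a program with only open and value-free rules, and no built-ins, that implements memory. Every session of $n$ requests costs $O(n\log\log n)$. This remains true if addresses and contents are arbitrary ground terms.*

*Proof.* Divide the requests into *eras*. Era $h=0,1,\dots$ has $2^{2^h}$ requests, numbered by the positions of height $h$. The first $n$ requests lie in eras $h=O(\log\log n)$.

Suppose request $t$ has address $a$ and position $x$ in era $h$. Call `push(top(a,h), h, x, t)`. If this returns `none`, close the logs `top(a,g)` for $g=h-1,h-2,\dots,0$, stopping at the first that returns a payload. This finds the preceding request $t'$ for address $a$, if there is one.

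The logs are used legally. A scan occurs only at the first request for $a$ in an era, and it goes back only to the previous era in which $a$ was requested. Different scans for $a$ therefore close disjoint sets of logs, all from completed eras.

The answer is 0 if there is no $t'$. Otherwise it is returned by a losing claim on `content(t')`. The machine then claims `content(t)` with the content of $a$ after the request.

Incrementing a position visits the bits that change and their ancestors. If $j$ bits change, these are $O(h+j)$ nodes, and $j$ is $O(1)$ on average. Lemmas 3.1 and 3.2 now give the bound. ∎

**Corollary 3.4.** *Suppose a word-RAM algorithm takes time $T\ge n$ on a list of $n$ words, supplied as a term. It has a finite-choice program, with the RAM's word operations as built-ins, whose unique solution contains the output and costs $O(T\log\log T)$. Every run reaches this solution.*

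*Proof.* Keep the program counter and registers in the state of a term machine. Use the algorithm of Theorem 3.3 as a subroutine for memory accesses, naming requests with a unary counter. ∎

### 3.3 Doing Without Choice

Datalog can store a value under a fresh key and fetch it later. It cannot learn that a key is unused. The next construction only fetches keys that are known to exist.

**Theorem 3.5.** *There is a datalog program with ordinary word arithmetic that implements memory with overhead $O(\log N/\log\log N)$.*

*Proof.* Replace claims by the following rules, and give `put` states an ordinary transition.

```
cell(k,v)            ← st(τ, put(k,v,c))
st(s(τ), ret(v,c))   ← st(τ, fetch(k,c)), cell(k,v)
```

If each key is put at most once, and fetched only afterward, each machine step again costs $O(1)$.

Let $B$ be the largest power of two at most $\sqrt w$. Store memory in a $B$-ary trie of depth $d=\lceil w/\log B\rceil$. A node has a *handle* $(\mathit{name},\mathit{count},\mathit{map})$ and owns the keys $(\mathit{name},j)$ for $1\le j\le2B$. The first $\mathit{count}$ of these slots have been used.

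The map has one field for each child. The field is 0 if the child is absent, and otherwise names the slot holding the child's current handle. At the bottom level, slots hold memory contents. The map needs $B(\log B+2)$ bits, so for large $w$ it fits in a word. The root's handle is kept in the machine state, and fresh names come from a unary counter.

A `get` follows at most $d$ handles. A `set` follows the same path, using a fresh empty handle for each absent node, and then works upward. At each node it puts the child's new handle in the next slot and updates the count and map.

If all $2B$ slots are used, it first copies the at most $B$ current children to a fresh name. This costs $O(B)$ and is preceded by at least $B$ updates since that node was created or last copied. The amortized cost of a request is $O(d)=O(w/\log w)$. ∎

## 4 Why Assignment Is Not Free

### 4.1 A Database Remembers Its Past

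Because facts are never removed, the final database of a session contains every earlier state. We use this to turn a fast program into a fast static data structure. We work in the *cell-probe model*, where a query is charged only for the table cells it reads.

**Lemma 4.1.** *Assume that input facts have bounded size and that $K\le N^2$.*

1. *If the built-ins are ordinary word instructions, the random scheduler can be simulated, until it stops or its cost exceeds $K$, in expected time $O(K)$ on a RAM with $O(w)$-bit words.*
2. *Consider a session of cost $K$ of a program that implements memory, with database $D_t$ after round $t$. The session can be stored in $O(K)$ cells of $O(w)$ bits so that, given $t$ and a request $q$, a round for $q$ starting from $D_t$ can be simulated under the random scheduler. The simulation makes $O(k)$ probes, where $k\ge1$ is the cost added by that round.*

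*Proof.* We use McAllester's indices. Words name themselves, and all other subterms of facts receive numbers. Each fact has $O(1)$ subterms that do not occur in earlier facts, so there are $O(K)$ numbers. We keep dictionaries holding:

- the top symbol and argument names of each numbered term, and the inverse map;
- the value of each attribute;
- two lists for each non-built-in premise of each rule, and each assignment to the variables that it shares with earlier premises. One list holds the matching facts. The other holds the matching prefix firings that end just before this premise.

Each fact or prefix firing belongs to $O(1)$ lists. When a new one appears, we scan the opposite lists, and every entry scanned produces a new prefix firing. Matching a premise or building a head takes $O(1)$ dictionary operations.

For (1), use hash tables. For each pending attribute, keep its distinct open offers and the intersection of its closed heads. The intersection has bounded size. Keep the forced and the other pending attributes in two arrays, removing an entry by swapping it with the last. Detecting conflicts and making random selections then take expected constant time per firing or step.

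For (2), stamp every fact and prefix firing with the round in which it appeared, and sort each list by stamp. Use static dictionaries with linear space and constant lookup time [Fredman et al. 1984]. The simulation ignores facts stamped after $t$ and stops each scan at the first later stamp.

New facts and firings are kept in private memory, which is free. A constructed term receives its stored number if it has one, and a private name otherwise. Equality of terms is thus still equality of names.

Since $D_t$ is saturated, an attribute with no value in $D_t$ has no firing there. The pending attributes and their options are therefore determined by the new firings, and the scheduler needs no further probes. ∎

### 4.2 The Bound for Finite-Choice Programs

We use the following case of the randomized lower bound for predecessor search.

**Theorem 4.2 (Pătraşcu and Thorup [2006; 2007]).** *There is a constant $\delta>0$ with the following property. Suppose a randomized static scheme stores any set $X$ of at most $m$ integers below $m^2$ in $m(\log m)^{O(1)}$ cells of $O(\log m)$ bits. Suppose that, for every $X$ and $y$, it finds the largest element of $X$ that is at most $y$, or reports that there is none, with error probability at most $\delta$. Then its queries require $\Omega(\log\log m)$ probes in the worst case.*

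**Theorem 4.3.** *Every finite-choice program that implements memory has overhead $\Omega(\log\log N)$, whatever word functions are built in.*

*Proof.* Let the overhead be $\kappa$. Every request adds a fact, so $\kappa\ge1/2$. We may assume that $\kappa\le w$.

Put $m=N/4$. Identify the integers below $m^2$ with pairs $(a,j)$, where $0\le a,j<m$, in lexicographic order. Given a set $X$ of at most $m$ pairs, construct a request sequence in phases $j=0,\dots,m-1$:

1. For each $(a,j)\in X$, append `set(a,j+1)`.
2. While there is an $a<m$ for which appending `get(a)` would add expected cost greater than $4\kappa$, append that request.

The expectations are over the whole session, so the sequence depends only on $X$.

Step 2 appends fewer than $m$ requests in total. Otherwise, at its $m$th request, we would have a sequence of length at most $2m<N$ with expected cost greater than $4\kappa m=\kappa N$. The construction therefore terminates. At the end of each phase, *every* request `get(a)` with $a<m$ would add expected cost at most $4\kappa$.

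Run the session and store it as in Lemma 4.1(2). Also store two tables of length $m$. The first gives the round at which each phase ends. The second gives, for each $a$, the largest member of $X$ with first coordinate less than $a$, if any.

To find the predecessor of $(a,j)$, simulate `get(a)` from the end of phase $j$. If the answer is $v>0$, the predecessor is $(a,v-1)$. If it is 0, use the second table. This procedure is always correct.

Give up if the stored session costs more than $2\kappa N/\delta$, or if the simulated round costs more than $8\kappa/\delta$. By Markov's inequality, each event has probability at most $\delta/2$. The resulting scheme has $O(\kappa N)=O(m\log m)$ cells and makes $O(\kappa)$ probes. Theorem 4.2 gives $\kappa=\Omega(\log\log N)$. ∎

### 4.3 The Bound for Datalog

A datalog answer must be justified entirely by things that are present. Counting the old facts in that justification is not enough, since one fact can contain the entire history as a term. We count the nodes of terms instead.

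Fix a datalog program that implements memory. For a request sequence $H$, number the facts of its solution and their non-word subterms round by round. Within each round use a fixed order that puts arguments first. The *record* at a number consists of a top symbol and its arguments, each given as a word or an earlier number. Call this sequence of records the *table* of $H$. Extending $H$ only appends records, and a round that adds cost $k$ appends $O(k)$ of them.

**Lemma 4.4 (Certificates).** *Suppose that appending $q$ to $H$ adds cost $k$. There is a set $C$ of $O(k)$ record numbers in the table of $H$ with the following property. If $H'$ has the same length as $H$, and its table has the same records at the numbers in $C$, then $q$ has the same answer after $H'$ as after $H$.*

*Proof.* Consider the new request fact and the firings that are new in this round. Call a record *touched* if it represents an instance of a subexpression of the request fact, or of a head or non-built-in premise of one of these firings. Subexpressions include variables and whole facts. There are $O(k)$ touched records. Let $C$ consist of those that are old.

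Every new record is touched, and its arguments are touched records or words. To see this, take the first derived fact that contains it. Variables are bound to words or to subterms of earlier facts, so the record must occur at a non-variable position of a head or of the request.

Define a map $\varphi$ from words and touched records to terms and facts:

- a word maps to itself;
- an old record maps to the object with the same number in the table of $H'$;
- a new record $f(u_1,\dots,u_r)$ maps to $f(\varphi u_1,\dots,\varphi u_r)$.

For each new firing, applying $\varphi$ to the values of its variables gives another instance of the rule. Its head and premises are the $\varphi$-images of the original ones. This follows by induction on subexpressions, using the definition of $\varphi$ at new records and agreement on $C$ at old records. Built-in premises involve only words and are unchanged.

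Old premises map to facts of the solution for $H'$, and the request fact maps to itself. By induction on derivations, every new fact maps to a fact of the solution for $H'q$. The new answer fact has only words as arguments, so it maps to itself. ∎

We now apply the chronogram method of Fredman and Saks [1989]. The point is that recent records are too few to certify that an address was absent from a much longer, older interval.

**Theorem 4.5.** *Every datalog program that implements memory has overhead $\Omega(\log N/\log\log N)$, even with function symbols and arbitrary built-in word functions.*

*Proof.* We may assume that $\kappa\le w$ and that $w$ is large. Each record and each table length then has an $O(w)$-bit description. Choose a constant $c$ such that a round of cost $k$ creates at most $ck$ records and has a certificate of size at most $ck$.

Let $n=N/16$. Make the requests `set(aᵢ,1)` for $i=1,\dots,n$, with independent uniform addresses. Choose $t$ independently and uniformly from $(n/2,n]$. The expected cost of round $t$ is at most $\kappa N/(n/2)=32\kappa$.

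Put $\beta=w^3$ and $J=\lfloor\log_\beta(n/2)\rfloor$. For $0\le j<J$, define intervals of rounds
$$E_j=[\,t-\beta^{j+1},\;t-\beta^j),\qquad G_j=[\,t-\beta^j,\;t).$$
The intervals $E_j$ are disjoint. We claim that, for each $j$, the certificate of round $t$ contains a record created in $E_j$ with probability at least $1/4$.

*Few records are recent.* Let $r$ count the records created in $G_j$. A given round belongs to $G_j$ for at most $\beta^j$ values of $t$, so $\mathbb E[r]\le32c\kappa\beta^j$. With $r_0=256cw\beta^j$, we have $\Pr[r>r_0]\le1/8$.

*Few records exclude few addresses.* Fix $t$ and all addresses before $t$ outside $E_j$. A *filling* is a choice of the $s=|E_j|\ge\beta^{j+1}/2$ addresses in $E_j$. Its *view* consists of the table length at the end of $E_j$ and the records created in $G_j$. The number of views with $r\le r_0$ is
$$2^{O(wr_0)}=2^{O(w^2\beta^j)}\le2^s/8.$$

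For a view $V$, let $Y_V$ be the set of addresses that occur in at least one filling with that view. If $|Y_V|\le N/2$, then at most a $2^{-s}$ fraction of all fillings have view $V$. Hence the event that $r\le r_0$ and $|Y_V|\le N/2$ has probability at most $1/8$. Removing the conditioning, we obtain $\Pr[\,|Y_V|>N/2\,]\ge3/4$.

*The certificate must look in $E_j$.* The address $a_t$ is independent of the earlier addresses. With probability at least
$$\tfrac34\left(\tfrac12-\tfrac1{16}\right)>\tfrac14,$$
it belongs to $Y_V$ but has not been requested before. Its answer is then 0.

Replace the filling by one that has the same view and contains $a_t$. This changes the correct answer to 1. It preserves every record created before $E_j$ or in $G_j$, together with its number. By Lemma 4.4, the certificate must contain a record created in $E_j$. This proves the claim.

Summing over $j$, the expected size of the certificate is at least $J/4$. It is also at most $32c\kappa$. Thus $\kappa=\Omega(J)=\Omega(w/\log w)$. ∎

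## 5 Unordered Inputs

Corollary 3.4 expects a list, but the input of a logic program is usually a set of facts. Say that a program *lists its items* if every solution contains exactly one fact `list(l)`, and $l$ enumerates the terms in the input relation `item` without repetition.

### 5.1 Listing a Set at Random

**Theorem 5.1.** *For every $\varepsilon>0$ there is a program without built-ins that lists its items. On $n$ items, the random scheduler reaches a solution without conflict with probability at least $1-\varepsilon$, and the expected cost of a run is $O(n\log n)$.*

*Proof.* Items descend a binary tree. At each node one item stays, and the others move to random children. Rules containing $i$ are included for both $i=0$ and $i=1$.

```
at(x, root)            ← item(x)
owner(u) is? x         ← at(x,u)
role(x,u) is {stay}    ← owner(u) is x
role(x,u) is? go(i)    ← at(x,u), owner(u) is y
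at(x, node(i,u))       ← role(x,u) is go(i)
used(u) is {yes}       ← at(x,u)
```

A slower wave follows the items and declares unoccupied nodes empty. It makes $M$ idle choices at each node, where $M$ depends only on $\varepsilon$.

```
visit(root)            ←
tick₁(u) is? ok        ← visit(u)
tickⱼ₊₁(u) is? ok      ← tickⱼ(u) is ok                (1 ≤ j < M)
used(u) is? no         ← tick_M(u) is ok
visit(node(i,u))       ← tick_M(u) is ok, used(u) is yes
```

The remaining rules collect the owners.

```
enter(root, nil)              ←
leave(u, l)                   ← enter(u,l), used(u) is no
enter(node(0,u), cons(x,l))   ← enter(u,l), owner(u) is x
enter(node(1,u), l)           ← leave(node(0,u), l)
leave(u, l)                   ← leave(node(1,u), l)
list(l)                       ← leave(root, l)
```

*Correctness.* In a solution, each item follows a single finite path. Saturation and support force that path to end at a node the item owns. The owned nodes are exactly those marked `yes`, and they are closed under ancestors. The root and all children of owned nodes are visited, and those that are unoccupied are marked `no`. The traversal therefore collects each item exactly once.

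*A model of the scheduler.* Give each attribute an independent exponential delay of mean 1, starting when it becomes pending. Forced steps take no time. Since the exponential distribution is memoryless, taking choices in order of expiry reproduces the random scheduler. Also give each item an independent infinite string of random bits, which determines its moves.

*Cost.* An item can pass depth $d$ only if another item shares its first $d$ bits. Its expected depth is at most
$$\sum_{d\ge0}\min(1,n2^{-d})=O(\log n).$$
The cost is $O(M)$ per `at` fact, plus $O(M)$. This proves the cost bound and shows that runs are almost surely finite.

*Conflicts.* An owner's role is forced as soon as it becomes pending. So the only possible conflict is that an item reaches a node $u$ after `used(u)` has been set to `no`. Suppose that $u$ has depth $d$ and was marked at time $\theta$.

Fix an order on the items. Let $X_u$ contain the first $d+1$ items whose bit strings begin with the path to $u$, or all such items if there are fewer. At time $\theta$, no item has reached $u$, and at most $d$ items own proper ancestors of $u$. Some $y\in X_u$ is therefore still on its way to $u$. This follows by counting if $|X_u|=d+1$. Otherwise $X_u$ contains the item that arrives late.

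Let $A$ be the sum of the $2d$ delays of `owner(v)` and `role(y,v)`, over the proper ancestors $v$ of $u$. Since $y$ is still on its way, $\theta\le A$. Let $B$ be the sum of the $M(d+1)$ tick delays along the path, including those at $u$. Then $B\le\theta$.

For fixed $u$ and $y$, these sums are independent of each other and of the bit strings. Hence
$$\Pr[A\ge B]\le\mathbb E[e^{A/2}]\;\mathbb E[e^{-B/2}]=4^d(2/3)^{M(d+1)}.$$
The probability of any conflict is thus at most
$$\sum_{d\ge0}(d+1)\,8^d\,(2/3)^{M(d+1)},$$
which is below $\varepsilon$ for large enough $M$. ∎

No scheduler can improve this cost, even with backtracking.

**Proposition 5.2.** *If a program lists its items, then every solution on an input consisting of $n$ atomic items costs $\Omega(n\log n)$.*

*Proof.* Encode a solution $D$ of cost $K$ as follows. Begin by accepting the input. Repeatedly examine the least unexamined fact, in a fixed order, that is offered by a firing over the accepted facts. Record one bit saying whether it belongs to $D$, and accept it if so.

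Since $D$ is supported, this accepts exactly $D$. Only $O(K)$ facts are offered, and the bits determine the process. So there are $2^{O(K)}$ solutions of cost $K$ on this input. But permuting the atoms of $D$ gives $n!$ such solutions, all with different lists. ∎

### 5.2 Simulating Arbitrary Algorithms

**Theorem 5.3.** *Fix a relational signature and $\varepsilon>0$. Let a word-RAM algorithm take time at most $T\ge n$ on every list of at most $n$ facts, with their constants named by words. There is a finite-choice program, with the RAM's word operations as built-ins, such that on every input of $n$ facts over atoms:*

1. *every solution contains exactly one output, which is the algorithm's output for some ordering of the facts and naming of the atoms;*
2. *the random scheduler reaches a solution without conflict with probability at least $1-\varepsilon$;*
3. *the expected cost of a run is $O(n\log n+T\log\log T)$.*

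*Proof.* Make each input fact into an item and apply Theorem 5.1. Start a term machine with the rule `st(z,init(l)) ← list(l)`. The machine first assigns consecutive words to the atoms, using the memory of Theorem 3.3 with atoms as addresses. It then proceeds as in Corollary 3.4.

The machine causes no conflicts, and its facts do not occur in the listing rules. In the model with independent delays, it therefore does not affect the listing. Even a failing run derives at most one list, containing at most $n$ input facts, so the machine's cost is always $O(T\log\log T)$. ∎

Call a bound *quasi-linear* if it has the form $n(\log n)^{O(1)}$.

**Corollary 5.4.** *Allow ordinary word instructions, with $w$ a sufficiently large constant multiple of $\log n$. For an isomorphism-invariant Boolean query on finite relational structures, the following are equivalent.*

1. *It has a zero-error randomized algorithm with quasi-linear expected running time.*
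2. *It has a finite-choice program all of whose solutions report the correct answer, and for which the random scheduler reaches a solution of quasi-linear cost, without conflict, with probability at least $1/2$.*

*Proof.* For (1)⇒(2), use the construction of Theorem 5.3 with $\varepsilon=1/8$. Obtain each random bit from a closed rule with head `coin(τ) is {0,1}`. For fixed coin outcomes the proof of Lemma 3.1 applies, so every solution describes a halting, and hence correct, computation. By Markov's inequality, the listing and the computation on a complete list each exceed a suitable quasi-linear bound with probability at most $1/8$.

For (2)⇒(1), simulate the scheduler by Lemma 4.1(1). Restart at a conflict or when the cost bound is exceeded. ∎

## 6 The Cost of Avoiding Every Dead End

Call a program *dead-end-free* if, on every input, every run is finite and ends in a solution. We show that requiring this property would invalidate Theorem 5.3. A small solution of such a program cannot notice a new atom that imitates many old ones.

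For atoms $z$ and $y$, let $h_y$ replace every occurrence of $z$ by $y$. We need two observations.

- Two distinct terms are identified by at most one $h_y$.
- For distinct facts $e,e'$, the sets $\{h_y(e)\}_y$ and $\{h_y(e')\}_y$ have at most one common element.

For both, the two expressions must have the same shape. At the first leaf where they differ, one must contain $z$ and the other a constant. That constant determines the replacement for $z$ in the first expression.

**Theorem 6.1.** *Let $P$ be dead-end-free, with at most $b\ge1$ values in any closed head. Let $I\subseteq J$ be inputs, let $z$ be an atom not occurring in $I$, and let $Y$ be a set of $m$ other atoms such that $h_y(J)\subseteq I$ for all $y\in Y$. Then every solution $D$ on $I$ either is contained in a solution on $J$ or satisfies*
$$|D|\ge\frac m4\left(\frac{\lfloor m/2\rfloor}{b^2}-1\right).$$

*Proof.* We try to reproduce $D$ in a run on $J$. Let $E$ be the current database. A *clash* is a closed firing in $E$ whose attribute has a value in $D$ that its head omits.

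Until there is a clash, we keep $E$ compatible with $D$, meaning that they agree on all attributes they both assign. A forced step preserves compatibility, since the attribute's value in $D$, if any, is among its options.

If nothing is forced and $D\not\subseteq E$, take the first missing fact in a supported ordering of $D$. Its attribute is pending. Its value is an option: it lies in every closed head because there is no clash, and if there are no closed firings then its supporting firing is open. Choose that value.

If we reach $D\subseteq E$, finishing the run gives a solution containing $D$. Since runs are finite, the only alternative is a clash. At the first clash, $E$ consists of $J$, some facts of $D$, and forced facts $e_1,\dots,e_r$, listed in the order they were added.

The atom $z$ does not occur in $D$, so $h_y$ fixes $D$. It also preserves rule instances and true built-in premises. For $y\in Y$, let $i(y)$ be the least $i$ with $h_y(e_i)\notin D$, or $r+1$ if there is none. We claim that at most $b^2$ atoms share any value of $i(y)$.

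Suppose first that $i(y)=i\le r$, where $e_i$ is `a is v`. Fix one closed firing that helped force $e_i$, with head set $V$. For each $v'\in V\setminus\{v\}$, fix another such firing whose head set $V_{v'}$ omits $v'$. These selections do not depend on $y$.

By minimality of $i$, the $h_y$-images of these firings are firings in $D$. So $D$ gives $h_y(a)$ a value $u$ that lies in all the image heads, and $u\ne h_y(v)$. Hence
$$u=h_y(v')=h_y(v'')$$
for some $v'\in V\setminus\{v\}$ and $v''\in V_{v'}$. These terms are distinct. There are at most $b^2$ such pairs, and each determines $y$.

Suppose next that $i(y)=r+1$. The clash then maps to a firing in $D$, with the same attribute. So $h_y$ identifies that attribute's value in $D$ with one of the at most $b$ different terms in the clashing head. This proves the claim.

Sort $Y$ by $i(y)$, and let $Y'$ contain the last $\lceil m/2\rceil$ atoms. Let $q$ be the number of distinct values of $i(y)$ that are smaller than all its values on $Y'$. The claim gives
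$$\lfloor m/2\rfloor/b^2-1\le q\le|Y'|.$$

For each of these $q$ indices, $h_y(e_i)$ lies in $D$ for all $y\in Y'$, but not for all $y\in Y$. So $e_i$ contains $z$, and it has $|Y'|$ distinct images in $D$. Any two of these sets of images share at most one fact. Therefore
$$|D|\ge q|Y'|-\binom q2\ge\frac{q|Y'|}2\ge\frac{qm}4.\qquad∎$$

Allowing built-in inequality on arbitrary terms changes only the constant. Each inequality premise in the boundedly many firings used for an index can be invalidated by at most one $h_y$.

**Corollary 6.2.** *Represent graphs by `node` and `edge` facts over atoms. Suppose a dead-end-free program gives `answer` the value `yes` on connected graphs and `no` on all others. Then every solution on every connected graph with $m$ nodes has $\Omega(m^2)$ facts. The same holds for the properties "every node has an outgoing edge" and "the number of nodes is even."*

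*Proof.* Let $Y$ be the set of nodes, and obtain $J$ by adding `node(z)`. The answer changes to `no`, so no solution on the original input is contained in a solution on $J$. Apply Theorem 6.1. ∎

The corollary concerns programs that report both answers. It does not cover a program that signals "no" by having no solution. Within its scope it is tight for graphs with $O(m)$ edges.

**Proposition 6.3.** *The program of Theorem 5.3 can be made dead-end-free, with every run costing $O(n^2+T\log\log T)$.*

*Proof.* Replace the listing rules by the following.

```
cmp(x,y) is {same(x), differ}  ← item(x), item(y)
cmp(x,y) is {same(y), differ}  ← item(x), item(y)
cmp(x,x) is {same(x)}          ← item(x)
have(nil)                      ←
left(nil, x)                   ← item(x)
pick(l) is? x                  ← left(l,x)
have(cons(x,l))                ← pick(l) is x
left(cons(x,l), y)             ← pick(l) is x, left(l,y), cmp(x,y) is differ
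more(l) is {yes}               ← left(l,x)
more(l) is? no                 ← have(l)
list(l)                        ← more(l) is no
```

Every `cmp` attribute is forced, and its value is `differ` exactly for distinct items. So before any choice, and for each list $l$ with `have(l)`, the relation `left(l,·)` contains exactly the items missing from $l$. The value `no` can be chosen only when no item is missing. There are $n$ picks, each causing $O(n)$ prefix firings. ∎

## 7 Related Work

The language, the deduce-then-choose strategy, and the random scheduler are due to Martens et al. [2025]. They use prefix firings as an empirical predictor of running time and suggest hash tables as one route to a theorem. Lemma 4.1(1) follows that route using the indices of McAllester [2002]. Our main concern is the converse question of which running times programs can attain.

Greco and Zaniolo [2001] obtain efficient greedy algorithms from datalog with choice and preferences, and Hu et al. [2021] express worklist algorithms with the choice construct of Soufflé. The use of choice to order a set is classical; see Giannotti et al. [2001]. Sections 5 and 6 determine its cost under finite-choice semantics. Gurevich and Shelah [1989] established the robustness of quasi-linear time across machine models.

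Pippenger [1997] proved a logarithmic on-line separation between pure and impure Lisp, and Bird et al. [1997] showed that laziness removes it for his example. Ben-Amram and Galil [1992] studied the price of replacing addresses by pointers. Those lower bounds do not apply here, because joins provide constant-time associative lookup. Irani et al. [1992] studied RAM simulation in write-once memory and its connection with persistence. Their memory can be inspected without being changed, which our claims cannot.

Our constructions draw on known data structures. Claims resemble the sticky objects of Plotkin [1989]. Dietz [1989] used van Emde Boas trees for persistent arrays with doubly logarithmic operations, but that implementation uses assignment internally. Theorem 3.5 combines word packing with the node copying of Driscoll et al. [1989]. The random descent in Theorem 5.1 is a form of tree splitting [Capetanakis 1979].

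Reducing predecessor search to persistent arrays is also a known idea; see Demaine et al. [2010]. Theorem 4.3 shows that every non-backtracking implementation of memory supplies such a structure, even when its cost is only amortized. Theorem 4.5 uses the epochs of Fredman and Saks [1989], which Husfeldt and Rauhe [2003] extended to nondeterministic queries. Reading an array is trivial in their models. It becomes hard in ours because a datalog certificate cannot mention an unwritten record.

## 8 Conclusion

Counting prefix firings is a nearly complete cost semantics for finite-choice logic programming. An imperative algorithm can be expressed with a doubly logarithmic factor for assignment, an additive $O(n\log n)$ for ordering its input, and an arbitrarily small fixed risk of a dead end. The first price is optimal for on-line memory without backtracking, and the second for listing uninterpreted constants. Removing the risk makes some linear-time queries quadratic.

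Two questions remain. We do not know whether off-line RAM computations can be simulated with constant overhead. We also do not know whether multi-valued closed rules, without open rules, can improve on datalog's overhead for memory. For language design, Corollary 6.2 gives a concrete reason to add stratification: "every node has an outgoing edge" takes linear time with stratified negation, but no dead-end-free finite-choice program reports it at subquadratic cost on uninterpreted nodes.
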